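\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lloc}{\mathcal{L}^1_{\rm loc}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\ty}{\tilde y}
\newcommand{\ep}{\epsilon}

\title{Existence of Unknown Input Observers for Semilinear Hyperbolic Systems with Dynamic Boundary Conditions Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider semilinear transport equations driven through their boundary by a linear ODE with unknown inputs. For this class, Cristofaro and Ferrante gave matrix inequalities that are sufficient for observer design. We prove that no algorithm decides whether an exponentially convergent unknown input observer exists. This holds for one fixed plant in which only the downstream sensor matrix varies, whether the nonlinearity is given or ranges over an incremental sector. If the observer must tolerate square integrable sensor noise, no algorithm even separates plants that admit an observer for every componentwise nondecreasing Lipschitz nonlinearity from plants that admit none for $\tanh$. Finally, for $\tanh$, one downstream sensor, unbounded dimension and coefficients in $\Q(\sqrt2)$, it is undecidable whether the observer of Cristofaro and Ferrante has convergent gains. All constructions use many channels and space-dependent speeds.
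\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
Flows in pipes, canals and roads are modeled by hyperbolic equations whose inflow is often produced by a lumped device. Sensors sit at the two ends of the line, and the device may be subject to faults or loads for which no model is available. An \emph{unknown input observer} (UIO) reconstructs the state in spite of such inputs.

For linear finite-dimensional plants, Hautus \cite{hautus} characterized the existence of a UIO by a rank condition and a condition on invariant zeros; see \cite{darouach} for recent algebraic tests. Observers for sector bounded nonlinearities are designed in \cite{arcak,acikmese}. In infinite dimensions, linear UIOs are studied in \cite{demetriou}, abstract detectability in \cite{chen}, and boundary observers for hyperbolic PDE/ODE systems in \cite{castillo,fc21}.

Cristofaro and Ferrante \cite{cf} consider a linear ODE with unknown inputs that feeds a semilinear transport system. Under a rank condition they find two regimes. If the ODE remains detectable from the upstream sensor once the unknown input is decoupled, an observer always exists. Otherwise the hidden modes have to be seen through the nonlinear PDE, and they give matrix inequalities that are sufficient for this. One would like an exact test for the second regime, in the role that Hautus' test plays for linear plants. Failing that, one would like a test of bounded conservatism.

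\subsection{Contributions}
We show that neither test exists. All our plants belong to the class of \cite{cf} and satisfy its rank condition. Their hidden dynamics is a single integrator or a single harmonic oscillator.
\begin{itemize}
\item Existence of a UIO is undecidable for one fixed plant in which only the downstream sensor matrix varies. This holds both for a fixed nonlinearity and for the whole sector used in the examples of \cite{cf} (Theorem~\ref{th:sector}).
\item For componentwise nonlinearities and observers that tolerate $\mathcal L^2$ noise, no algorithm distinguishes an admissible slope of at most $1$ from an infinite one (Theorem~\ref{th:margin}).
\item For $\tanh$ and plants of unbounded dimension with coefficients in $\Q(\sqrt2)$, no algorithm decides whether the observer of \cite{cf} has convergent gains, or whether given gains are convergent (Theorem~\ref{th:gain}).
\end{itemize}

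The closest earlier results concern stability. Stability questions are undecidable for piecewise affine and saturated systems \cite{bbkpt,bbkt}, neural feedback loops \cite{korda21}, polynomial vector fields \cite{korda26} and switched linear systems \cite{bt,switched}. There the computation is carried by the recurrent dynamics of the system. Our plants have no such loop: the ODE is linear, and the PDE has finite memory and does not act back on it. The difficulty comes from the requirement that a sensor see nothing. To our knowledge, no undecidability result was known for observers of this class.

We reduce from the theorems of Hooper \cite{hooper} and Berger \cite{berger}. The coding of tapes by real numbers follows \cite{moore,bbkpt}, and the coding of disjunctions by binary variables follows \cite{bm}. The main new step is a rigidity argument (Section~\ref{sec:rigid}). It shows that distinct characteristic speeds can split a \emph{single} sector inequality into arbitrarily many quadratic \emph{equations}.

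Section~\ref{sec:problem} states the results. Section~\ref{sec:sector} treats the full sector, and Section~\ref{sec:design} treats componentwise nonlinearities and gain design. Two combinatorial lemmas are proved in the Appendix.

\subsection{Notation}
We write $|\cdot|$ for Euclidean norms and for the norm of $\mathcal L^2((0,1);\R^{n_x})\times\R^{n_\chi}$. We set $a_+=\max\{a,0\}$, and $\ind$ denotes an indicator. The function $\tanh$ acts componentwise. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem Statement and Outline of the Results}\label{sec:problem}
\subsection{Problem Setup}
With the known input set to zero, the plant of \cite{cf} is
\begin{equation}\label{eq:plant}
\begin{aligned}
&\partial_tx+\Lambda(z)\partial_zx+Sf(Tx)=0,\quad t\ge0,\ z\in(0,1),\\
&x(t,0)=M\chi(t),\qquad \dot\chi=A\chi+Ew,\\
&y_1(t)=Cx(t,0),\qquad y_2(t)=Nx(t,1).
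\end{aligned}
\end{equation}
The matrix $\Lambda=\operatorname{diag}(\lambda_i)$ is continuous and positive, and $w$ is unknown and locally bounded. The state is $X=(x,\chi)$, and solutions are mild solutions \cite{cf,bc}.

For the parameters $U_1=0$, $U_2=\frac r2I$, the incremental sector condition of \cite{cf} reads
\begin{equation}\label{eq:sector}
|f(q)-f(q')|^2\le r\langle q-q',f(q)-f(q')\rangle\qquad\forall q,q'.
\end{equation}
Let $\mathcal S_r$ be the set of such $f$. Let $\mathcal D_r\subset\mathcal S_r$ consist of those $f$ whose $i$th component is a nondecreasing $r$-Lipschitz function of $q_i$ alone. Thus $\tanh\in\mathcal D_1$.

\begin{definition}\label{def:uio}
An estimator is any family of maps that produce $\hat X(t)$ from an initial guess $\hat X_0$ and the measurements on $[0,t]$. It is a UIO if there are $\kappa>0$ and $\gamma\colon\R_{\ge0}\to\R_{\ge0}$ such that, for every solution and every noise $\nu$ added to $y_2$,
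\[
|X(t)-\hat X(t)|\le\kappa e^{-t/\kappa}|X(0)-\hat X_0|+\gamma(t)\|\nu\|_{\mathcal L^2(0,t)}.
\]
\end{definition}
The estimator may depend on $f$, and $\gamma$ need not be bounded. The observer proposed in \cite{cf}, for $CME$ of full column rank, is
\begin{equation}\label{eq:obs}
\begin{aligned}
&\partial_t\hat x+\Lambda(z)\partial_z\hat x+Sf(T\hat x)=0,\qquad\hat x(t,0)=M\hat\chi,\\
&\dot\psi=F\psi+(K_1+FH)y_1+L(y_2-N\hat x(t,1)),\\
&\hat\chi=\psi+Hy_1,
\end{aligned}
\end{equation}
where $H=E(CME)^\dagger$ and $F=(I-HCM)A-K_1CM$. With $\ep=x-\hat x$, the lumped error obeys
\begin{equation}\label{eq:err}
\tfrac{d}{dt}(\chi-\hat\chi)=F(\chi-\hat\chi)-LN\ep(t,1).
\end{equation}
We call \eqref{eq:obs} \emph{UGES} if it satisfies the bound of Definition~\ref{def:uio} for $\nu=0$.

A plant is \emph{split} if $\chi=(\theta,\eta)$ and
\[
\dot\theta=A_0\theta,\qquad\dot\eta=w,\qquad y_1=\eta,
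\]
where $A_0=0\in\R$ or $A_0=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Then $CME=I$, and $\theta$ is hidden from $y_1$. A plant has \emph{coefficients in} a field if its matrices have entries in that field and $\Lambda$ is piecewise rational, with coefficients and breakpoints in that field.

\subsection{Main Results}
\begin{theorem}\label{th:sector}
There exist a split plant with rational coefficients, specified except for $N$ and $f$, a function $f_*\in\mathcal S_1$, and a computable sequence of rational matrices $N$ of one size with the following property. For each $N$ in the sequence exactly one of (i), (ii) holds, and no algorithm decides which.
\begin{itemize}
\item[(i)] For every $f\in\mathcal S_1$ the plant has a UIO.
\item[(ii)] For $f=f_*$ there are two solutions with the same bounded input and the same outputs whose states are at distance at least $1$ for all $t\ge0$.
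\end{itemize}
\end{theorem}
In case (ii) no estimator converges, even without noise.

\begin{theorem}\label{th:margin}
There exist a split plant with rational coefficients and scalar $\theta$, specified except for $N$ and $f$, and a computable sequence of rational matrices $N$ of one size with the following property. For each $N$ in the sequence exactly one of (i), (ii) holds, and no algorithm decides which.
\begin{itemize}
\item[(i)] For every $r>0$ and every $f\in\mathcal D_r$ the plant has a UIO.
\item[(ii)] For $f=\tanh$ the plant has no UIO.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:gain}
There is a computable sequence of split plants, of unbounded dimension, with coefficients in $\Q(\sqrt2)$ and scalar $\theta$ and $y_2$, together with rational gains $(K_1,L)$, with the following property. For each plant exactly one of (i), (ii) holds, and no algorithm decides which.
\begin{itemize}
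\item[(i)] With these gains, \eqref{eq:obs} is UGES for every $f\in\mathcal D_1$.
\item[(ii)] For $f=\tanh$ the plant has no UIO, and no gains make \eqref{eq:obs} UGES.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that an algorithm always terminates and accepts only plants that have a UIO for $f=\tanh$. Then it rejects infinitely many plants of Theorem~\ref{th:margin} that have a UIO for every $f\in\bigcup_r\mathcal D_r$.
\end{corollary}
\begin{proof}
Otherwise, correcting finitely many of its answers would decide the alternative of Theorem~\ref{th:margin}.
\end{proof}
By Tarski's theorem \cite{tarski}, this applies to any sufficient condition made of finitely many linear, bilinear or polynomial matrix inequalities with rational coefficients computed from the plant.

The first two theorems rest on the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:rec}
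There are integers $m\ge2$, $p\le m$ and $n_e$ for which the following is undecidable. Given $P=(P_0,P_1,P_2)$ with $P_0,P_1\in\Q^{n_e\times m}$ and $P_2\in\Q^{n_e}$, is there a sequence such that, for all $k\in\Z$,
\begin{equation}\label{eq:rec}
\begin{aligned}
&\xi(k)\in\{-1,1\}^p\times[-1,1]^{m-p},\\
&P_0\xi(k)+P_1\xi(k+1)=P_2\,?
\end{aligned}
\end{equation}
\end{lemma}

\subsection{Formulation of the Error Dynamics}
We call the components of $x$ \emph{channels}. Channel $i$ has the \emph{clock} $\phi_i(z)=\int_0^z\lambda_i^{-1}$ and the \emph{source} $-(Sf(Tx))_i$. Its characteristic with entry time $s$ is $z\mapsto(s+\phi_i(z),z)$. Along this curve, $dx_i/dz$ equals $\phi_i'$ times the source. We specify plants by clocks, sources and boundary values.

Fix a rational $\tau\ge\int_0^1\max_i\phi_i'$. For $t\ge\tau$, the profile $x(t,\cdot)$ depends only on the boundary values on $[t-\tau,t]$. Let $\ep$ be the difference of two solutions of the PDE. Gr\"onwall's inequality in $z$ gives
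\begin{equation}\label{eq:sup}
|\ep(t,z)|\le c\max_{t-\tau\le s\le t}|\ep(s,0)|,\qquad t\ge\tau.
\end{equation}
On bounded time intervals, the energy estimate with weight $\Lambda^{-1}$ gives
\begin{multline}\label{eq:energy}
\|\ep(t,\cdot)\|_{\mathcal L^2}+\|\ep(\cdot,1)\|_{\mathcal L^2(0,t)}\\
\le c\big(\|\ep(0,\cdot)\|_{\mathcal L^2}+\|\ep(\cdot,0)\|_{\mathcal L^2(0,t)}\big).
\end{multline}
By \eqref{eq:energy} and Gr\"onwall's inequality, noise changes the state of \eqref{eq:obs} by at most $\gamma(t)\|\nu\|_{\mathcal L^2(0,t)}$ for some $\gamma$. Hence \emph{if \eqref{eq:obs} is UGES, then it is a UIO}.

For a split plant, a \emph{pair} consists of two solutions with the same $\eta$. We write $\ep$, $e$ and $\ty$ for the differences of their $x$, $\theta$ and $y_2$. Note that $|e|$ is constant.

\begin{lemma}\label{lem:crit}
Consider a split plant with Lipschitz $f$.
\begin{itemize}
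\item[(a)] If there is $t_1>\tau$ such that $\|\ty\|_{\mathcal L^1(\tau,t_1)}\ge|e|$ for all pairs, then a UIO exists.
\item[(b)] Suppose there is $c_0$ such that, for all $t_1,\varepsilon>0$, some pair has $e\ne0$, $\|\ep(0,\cdot)\|_{\mathcal L^2}\le c_0|e|$ and $\|\ty\|_{\mathcal L^2(0,t_1)}\le\varepsilon|e|$. Then no UIO exists.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We use output matching, as in \cite{mm}. For $t<t_1$, run a copy of the plant from the initial guess with the measured $\eta$. By \eqref{eq:energy}, its error is at most $c|X(0)-\hat X_0|$.

Let $Y(\vartheta)$ be the output $y_2$ on $(\tau,t_1)$ produced by this $\eta$ and by $\theta(0)=\vartheta$. The map $Y$ is continuous, and $\|Y(\vartheta)-Y(\vartheta')\|_{\mathcal L^1}\ge|\vartheta-\vartheta'|$. So $\|Y(\vartheta)-y_2-\nu\|_{\mathcal L^1}$ has a minimizer $\hat\vartheta$, and $|\hat\vartheta-\theta(0)|\le2\|\nu\|_{\mathcal L^1(\tau,t_1)}$. For $t\ge t_1$, return the solution generated by $\hat\vartheta$ and $\eta$. The required bound follows from \eqref{eq:sup}.

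(b) Start a UIO at the initial state of the first solution and feed it the outputs of that solution. It returns that solution exactly. The same data are the outputs of the second solution with noise $\ty$. Therefore $1\le\kappa e^{-t_1/\kappa}(1+c_0)+\gamma(t_1)\varepsilon$. This fails if we take $t_1$ large and then $\varepsilon$ small.
\end{proof}

We will twice use the following \emph{window argument}. If the hypothesis of (a) fails, then for each $n$ there is a pair whose differences, divided by $|e|$, satisfy
\begin{equation}\label{eq:window}
\int_{J_n}|\ty|\,dt\le1,\qquad J_n=[\tau,\tau+n^2].
\end{equation}
By \eqref{eq:sup}, these normalized differences are uniformly bounded for $t\ge\tau$. Suppose that functions $\omega_n\ge0$ satisfy $\int_{J_n}\omega_n\le c$. Then $J_n$ has a subinterval of length $n$ on which the integral is at most $c/n$. Translate time so that its midpoint lies in $[-2\pi,2\pi]$. We obtain $\omega_n\to0$ in $\Lloc(\R)$.

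\section{Analysis under the Incremental Sector Condition}\label{sec:sector}
\subsection{The Plant}
Take $m,p$ from Lemma~\ref{lem:rec}. Let $n_j=1$ for $j\le p$ and $n_j=2$ for $p<j\le m$. Let $\theta=(\theta_1,\theta_2)$ be the oscillator, and let $\eta=(\eta_0,\dots,\eta_m)$ with $\eta_0\in\R$ and $\eta_j\in\R^{n_j}$. The channels are as follows, for $j=1,\dots,m$.
\begin{itemize}
\item Channels $a_j\in\R$ and $b_j\in\R^{n_j}$ have clock $jz$. Their boundary values are $\theta_1$ and $0$.
\item A block $o$ has no source. It carries $\eta_0$ with clock $z$, $\eta_0$ with clock $2z$, and each $\eta_j$ with clock $jz$.
\item A channel $x_{\rm ref}$ has no source and carries $\theta_1$ with clock $(m+1)z$.
\item Four scalar \emph{probes} for each $j$ have zero boundary value.
\end{itemize}
Set $Tx=(2a,2b,o)$ and partition $f=(f^a,f^b,f^o)$ accordingly. The sources of $a_j$ and $b_j$ are $-f^a_j/j$ and $f^b_j/j$. A bar denotes the first coordinate of a vector in $\R^{n_j}$. Each probe with index $j$ has source $\bar f^b_j$.

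The probes serve to produce delays. Let $\varsigma(z)=12z^2-16z^3$ on $[0,\frac12]$, extended by $0$ to the left and by $1$ to the right. This is a nondecreasing $C^1$ function. Put
\[
\begin{aligned}
D_1&=m+1,&\Psi_{j1}&=(m+1-j)\varsigma,\\
D_0&=m+1+2\pi,&\Psi_{j0}&=\Psi_{j1}+8\arctan\varsigma .
\end{aligned}
\]
Thus $\Psi_{ji}$ rises from $0$ to $D_i-j$. For $i=0,1$, the \emph{early} probe has clock $jz+\Psi_{ji}(z)$ and the \emph{late} probe has clock $jz+\Psi_{ji}(z-\frac12)$. All speeds are continuous and piecewise rational with rational coefficients. Define $V_i\in\R^m$ by
\[
(V_i)_j=\bar b_j+\tfrac2j\big(x^{\rm late}_{ji}-x^{\rm early}_{ji}\big),
\]
and measure
\begin{equation}\label{eq:out1}
y_2=\big(a,\ P_0V_0+P_1V_1-P_2x_{\rm ref}\big)\big|_{z=1}.
\end{equation}
Only $N$ depends on $P$.

\begin{lemma}\label{lem:delay}
If the source of the probes with index $j$ is $v(t-jz)$, and $\bar b_j(t,1)=v(t-j)$, then $(V_i)_j(t,1)=v(t-D_i)$.
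\end{lemma}
\begin{proof}
Let $I=\int_0^{1/2}(j+\Psi_{ji}')\,v(t-D_i+\Psi_{ji})\,dz$. Integrate along the characteristics that exit at time $t$. The early probe exits with the value $I+\frac j2v(t-j)$, and the late probe with $\frac j2v(t-D_i)+I$.
\end{proof}

\subsection{Rigidity of Nearly Invisible Errors}\label{sec:rigid}
The next lemma separates waves of different speeds. Its second step is the weak orthogonality of transversal waves, familiar from compensated compactness \cite{tartar}.

\begin{lemma}\label{lem:sep}
Let $\Phi^n_j$, $j=1,\dots,m$, be uniformly bounded measurable functions on $\R$ with $\Phi^n_j(s)\ge-\sin^2s$. If $\sum_j\Phi_j^n(t-jz)\to0$ in $\Lloc(\R\times[0,1])$, then each $\Phi^n_j\to0$ in $\Lloc(\R)$.
\end{lemma}
\begin{proof}
Any weak-$*$ limit point $(\Phi_j)$ satisfies $\sum_j\Phi_j(t-jz)=0$. Applying $\prod_{i\ne j}(\partial_z+i\partial_t)$ gives $\Phi_j^{(m-1)}=0$ in the sense of distributions. So $\Phi_j$ is a bounded polynomial, hence a constant. This constant is at least $-\sin^2s$ for almost all $s$, so it is nonnegative. The constants sum to zero, so they all vanish. Thus $\Phi_j^n\to0$ weak-$*$.

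Multiply the sum in the hypothesis by $\Phi^n_j(t-jz)$ and put $s=t-jz$. For any bounded interval $J$ we get
\[
\int_J|\Phi^n_j|^2+\sum_{i\ne j}\int_J\Phi^n_j(s)\int_0^1\Phi^n_i(s+(j-i)z)\,dz\,ds\to0 .
\]
The inner integrals are bounded and tend to zero for each $s$. Hence $\int_J|\Phi^n_j|^2\to0$.
\end{proof}

\begin{proposition}\label{pr:yes}
If \eqref{eq:rec} has no solution, then the plant has a UIO for every $f\in\mathcal S_1$.
\end{proposition}
\begin{proof}
Suppose that the hypothesis of Lemma~\ref{lem:crit}(a) fails for some $f\in\mathcal S_1$, and take normalized differences satisfying \eqref{eq:window}. We construct a solution of \eqref{eq:rec}. In this proof $a_j,b_j,V_i$ denote the normalized differences and $\rho$ the normalized increment of $f$. The index $n$ is suppressed.

\emph{Step 1: an energy identity.} The $o$-component of the difference vanishes for $t\ge\tau$. Hence \eqref{eq:sector} gives $\sum_jG_j\le0$, where
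\[
G_j=|\rho^a_j|^2-2a_j\rho^a_j+|\rho^b_j|^2-2\langle b_j,\rho^b_j\rangle .
\]
Along $z\mapsto(s+jz,z)$ we have $da_j/dz=-\rho_j^a$ and $db_j/dz=\rho_j^b$, with initial values $e_1(s)$ and $0$. Denote the exit values by $a_j^*(s)$ and $v_j(s)$, and set
\[
\Delta_j(s)=\int_0^1\big(|\rho^a_j-e_1(s)|^2+|\rho^b_j-v_j(s)|^2\big)dz,
\]
where the integral is taken along this characteristic. Then
\begin{align*}
\int_0^1G_j\,dz&=\int_0^1\!\big(|\rho^a_j|^2+|\rho_j^b|^2\big)dz+(a^*_j)^2-e_1^2-|v_j|^2\\
&=\Delta_j+(a_j^*)^2-2e_1a_j^* .
\end{align*}
Sum over $j$ and integrate over $s\in J_n$. By \eqref{eq:out1} and \eqref{eq:window}, the terms containing $a_j^*$ contribute $O(1)$. Replacing the region swept by the characteristics with $J_n\times[0,1]$ also costs $O(1)$. Since $\sum_jG_j\le0$, we obtain $\int_{J_n}\omega_n\le c$ for
\[
\omega_n(t)=|\ty(t)|+\sum_j\Delta_j(t)+\int_0^1\Big|\sum_jG_j(t,z)\Big|dz .
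\]
Apply the window argument, choosing the translations so that $e_1(t)=\sin t$. In Steps 2 and 3, limits of functions are taken in $\Lloc$, and all functions are uniformly bounded.

\emph{Step 2: one inequality yields $m$ equations.} From $\Delta_j\to0$ we get
\begin{equation}\label{eq:rho}
\rho^a_j-\sin(t-jz)\to0,\qquad\rho^b_j-v_j(t-jz)\to0 .
\end{equation}
Integration along characteristics gives $a_j-(1-z)\sin(t-jz)\to0$ and $b_j-zv_j(t-jz)\to0$. With $\Phi_j(s)=|v_j(s)|^2-\sin^2s$, it follows that
\[
G_j-(1-2z)\Phi_j(t-jz)\to0 .
\]
Now $\sum_jG_j\to0$, and $1-2z\neq0$ almost everywhere. So $\sum_j\Phi_j(t-jz)\to0$, and Lemma~\ref{lem:sep} gives
\begin{equation}\label{eq:bars}
|v_j(s)|^2\to\sin^2s,\qquad j=1,\dots,m .
\end{equation}

\emph{Step 3: the recurrence.} The probes depend linearly on their source. By Fubini's theorem, a source that tends to zero in $\Lloc$ produces exit values that tend to zero in $\Lloc$. Hence \eqref{eq:rho} and Lemma~\ref{lem:delay} give $V_i(t,1)-\bar v(t-D_i)\to0$, where $\bar v=(\bar v_1,\dots,\bar v_m)$. Evaluating \eqref{eq:out1} at $t=s+D_0$, we find
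\begin{equation}\label{eq:lin}
P_0\bar v(s)+P_1\bar v(s+2\pi)-P_2\sin s\to0 .
\end{equation}
Along a subsequence, \eqref{eq:bars} and \eqref{eq:lin} hold almost everywhere. Choose $s$ with $\sin s\ne0$ such that they hold at every point $s+2\pi k$. Along a further subsequence, each $v_j(s+2\pi k)/\sin s$ converges, and its limit is a unit vector of $\R^{n_j}$. The first coordinate $\xi_j(k)$ of this vector lies in $\{-1,1\}$ if $n_j=1$, and in $[-1,1]$ otherwise. By \eqref{eq:lin}, $\xi$ solves \eqref{eq:rec}.
\end{proof}

\subsection{Indistinguishable Solutions}
\begin{proposition}\label{pr:no}
There is $f_*\in\mathcal S_1$, independent of $P$, such that (ii) of Theorem~\ref{th:sector} holds whenever \eqref{eq:rec} has a solution.
\end{proposition}
\begin{proof}
Let $Z$ be the set of points $\zeta=(t-z,t-2z,v_1,\dots,v_m)$ with $t\in\R$, $z\in[0,1]$, $v_j\in\R^{n_j}$ and $|v_j|=|\sin(t-jz)|$. Both $t$ and $z$ are linear functions of $\zeta$. On $Z$ define
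\begin{align*}
q(\zeta)&=2\big(((1-z)\sin(t-jz))_j,\ (zv_j)_j\big),\\
g(\zeta)&=2\big((z\sin(t-jz))_j,\ ((1-z)v_j)_j\big).
\end{align*}
Then $|g|=|q|$, and $g$ is Lipschitz on $Z$ with some constant $k_*>0$. Set
\[
\mathfrak g(0,k_*\zeta)=0,\qquad\mathfrak g(q(\zeta),k_*\zeta)=g(\zeta),\qquad\zeta\in Z .
\]
This map is well defined and $1$-Lipschitz. For two points of the second kind this follows from the choice of $k_*$. For points of different kinds it follows from $|g|=|q|$.

By Kirszbraun's theorem \cite{kirszbraun}, a $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $1$-Lipschitz extension to the whole space. Extend $\mathfrak g$ and put $f_*=\frac12(\mathrm{id}+(\mathfrak g,0))$. Condition \eqref{eq:sector} with $r=1$ says exactly that $2f-\mathrm{id}$ is $1$-Lipschitz, so $f_*\in\mathcal S_1$. The $(a,b)$-components of $f_*$ vanish at $(0,k_*\zeta)$. At $(q(\zeta),k_*\zeta)$ they are $f^a_j=\sin(t-jz)$ and $f_j^b=v_j$.

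Let $\xi$ solve \eqref{eq:rec}. Choose unit vectors $u_j(k)\in\R^{n_j}$ with first coordinate $\xi_j(k)$, and put
\[
v_j(s)=u_j(\lfloor s/2\pi\rfloor)\sin s,\qquad\eta(t)=k_*(t,v_1(t),\dots,v_m(t)).
\]
Each $v_j$ is Lipschitz, so $w=\dot\eta$ is bounded. Take
\[
o(t,z)=k_*\big(t-z,\,t-2z,\,(v_j(t-jz))_j\big)\in k_*Z .
\]
One solution has $\theta=0$, and all its channels other than $o$ vanish. A second solution has $\theta=(\sin t,\cos t)$ and
\[
a_j=(1-z)\sin(t-jz),\qquad b_j=zv_j(t-jz).
\]
Its remaining channels are obtained by integrating along characteristics on $\R\times[0,1]$. For this solution $a(t,1)=0$. By Lemma~\ref{lem:delay} and \eqref{eq:rec}, the rest of \eqref{eq:out1} vanishes too. So both solutions have $y_1=\eta$ and $y_2=0$, while $|e|=1$.
\end{proof}

Theorem~\ref{th:sector} follows from Propositions~\ref{pr:yes} and~\ref{pr:no} and Lemma~\ref{lem:rec}, with $P$ running through an enumeration of all instances.

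\section{Observer Design with Componentwise Nonlinearities}\label{sec:design}
\subsection{Networks and Their Plants}
Fix a nondecreasing $C^1$ function $\Psi$ with $\Psi(0)=0$. A \emph{network} is a linear transport system of the following form.
\begin{itemize}
\item Channel $\ep_0$ has clock $z$ and no source. Its boundary value is the input. All other channels have zero boundary value.
\item There are finitely many \emph{gates}. Gate $k$ has an \emph{argument} $q_k(\ep)$, which is a linear form, and a bounded measurable \emph{slope} $\delta_k(t,z)$. It emits $\delta_kq_k(\ep)$.
\item Each source is a fixed linear combination of gate signals.
\end{itemize}
The \emph{response} is the output $N\ep(t,1)$, $t\in\R$, for the constant input $1$.

A network defines a split plant with scalar $\theta$. Keep its channels and its output, and feed channel $0$ with $\theta$. For each gate add two source-free channels, with clocks $z$ and $z+\Psi$, fed by two new components of $\eta$. Call their sum the \emph{offset} $o_k$. Replace the signal of gate $k$ by
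\begin{equation}\label{eq:gate}
\tfrac12\big[f_{2k-1}(q_k(x)+o_k)+f_{2k}(q_k(x)-o_k)\big].
\end{equation}
This plant has the form \eqref{eq:plant} with constant $S$ and $T$. Let $f\in\mathcal D_r$ and consider a pair with $e\ne0$. Taking difference quotients in \eqref{eq:gate} shows that, for $t\ge\tau$, $\ty/e$ is a response with slopes in $[0,r]$.

In the other direction, the unknown input can select the slopes. Call a slope \emph{attainable} if it has one of the forms
\[
\beta(t-z),\qquad\beta(t-z)\ind_{\{\Psi(z)=0\}},
\]
\[
\ind_{B_1}(t-z)\ind_{B_2}(t-z-\Psi(z)),
\]
where $\beta\colon\R\to[0,1]$ and $B_1,B_2\subset\R$ are measurable.

\begin{lemma}\label{lem:tanh}
Suppose that for all $t_1,\varepsilon>0$ there are attainable slopes whose response has $\mathcal L^2(0,t_1)$ norm less than $\varepsilon$. Then the plant has no UIO for $f=\tanh$.
\end{lemma}
\begin{proof}
For slopes in $[0,1]$ the solutions of the network are uniformly bounded. The difference of two of them has a source bounded by a constant times that difference plus a constant times the difference of the slopes. By Gr\"onwall's inequality in $z$, convergence of slopes in $\Lloc$ implies convergence of responses in $\Lloc$, hence in $\mathcal L^2(0,t_1)$.

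Each offset can be made equal to $h_1(t-z)+h_2(t-z-\Psi(z))$ with arbitrary smooth $h_1,h_2$. Every attainable slope is an $\Lloc$ limit of functions $\sech^2o_k$ with such offsets:
\begin{itemize}
\item For the first form, take $h_2=0$ and $\sech^2h_1\to\beta$.
\item For the second, add $n\Psi(z)=n(t-z)-n(t-z-\Psi(z))$ and let $n\to\infty$.
\item For the third, let $h_i$ approximate $n(1-\ind_{B_i})$ and then let $n\to\infty$.
\end{itemize}
So there are smooth offsets for which the slopes $\sech^2o_k$ give a response of norm less than $\varepsilon$.

With these offsets, solve the plant on $\R\times[0,1]$ for $\theta=0$ and for $\theta=\vartheta>0$. Since $\tanh$ is odd, the network channels of the first solution vanish. Those of the second are $O(\vartheta)$, with a constant that does not depend on the offsets. After division by $\vartheta$ they solve the network with slopes
\[
\frac{\tanh(o_k+q_k)-\tanh(o_k-q_k)}{2q_k}=\sech^2o_k+O(\vartheta).
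\]
For small $\vartheta$, this pair satisfies the hypothesis of Lemma~\ref{lem:crit}(b).
\end{proof}

\subsection{The Admissible Slope Cannot Be Approximated}
\begin{proof}[Proof of Theorem~\ref{th:margin}]
Let $\Psi(z)=4(z-\frac12)_+^2$, so that $\Psi(1)=1$. For each $j\le m$ and each sign, take a gate with argument $\ep_0$ and signal $\rho_j^\pm$. It drives a channel $a_j^\pm$ with clock $z+\Psi$ and a channel $b_j^\pm$ with clock $z$. Both have source $2\rho_j^\pm$. For $j\le p$, add a channel $u_j^\pm$ with clock $z$ whose source is a gate with argument $4b_j^\pm-2\ep_0$. The outputs at $z=1$ are
\begin{subequations}
\begin{align}
&a_j^++a_j^--\ep_0,\qquad b_j^++b_j^--\ep_0,\label{eq:o2a}\\
&u_j^\pm-b_j^\pm\quad(j\le p),\label{eq:o2b}\\
&P_0(a^+-a^-)+P_1(b^+-b^-)-P_2\ep_0 .\label{eq:o2c}
\end{align}
\end{subequations}
Again only $N$ depends on $P$. By Lemma~\ref{lem:rec}, it suffices to show that (ii) holds if \eqref{eq:rec} is solvable and that (i) holds otherwise.

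\emph{Suppose that $\xi$ solves \eqref{eq:rec}.} Let $\beta_j^\pm(s)=\frac12(1\pm\xi_j(\lfloor s\rfloor))$. Give the first gates the slopes $\beta^\pm_j(t-z)\ind_{\{\Psi=0\}}$, and the second gates the slopes $\beta_j^\pm(t-z)$. These slopes are attainable.

On their characteristics with entry time $s$, both $a_j^\pm$ and $b_j^\pm$ equal $\beta\min\{2z,1\}$, where $\beta=\beta_j^\pm(s)$. For $j\le p$ we have $\beta\in\{0,1\}$, so $u_j^\pm$ exits with the value $3\beta^2-2\beta=\beta$. The transit times of $a$ and $b$ are $2$ and $1$. Hence all outputs vanish, and Lemma~\ref{lem:tanh} gives (ii).

\emph{Suppose that some $f\in\mathcal D_r$ admits no UIO.} By Lemma~\ref{lem:crit}(a) there are responses satisfying \eqref{eq:window} with slopes in $[0,r]$. Here $\ep_0=1$ and $0\le\rho_j^\pm\le r$. Omitting indices,
\begin{equation}\label{eq:ab}
\begin{aligned}
a(s+2,1)&=2\int_0^1(1+\Psi')\rho(s+z+\Psi,z)\,dz,\\
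b(s+1,1)&=2\int_0^1\rho(s+z,z)\,dz .
\end{aligned}
\end{equation}
Integrate the difference of the two outputs \eqref{eq:o2a} over $J_n$. By \eqref{eq:ab} and Fubini's theorem,
\[
\int_{J_n}\int_0^1\Psi'(\rho_j^++\rho_j^-)\,dz\,dt\le c .
\]
After the window argument, $\ty\to0$ and $\Psi'\rho^\pm_j\to0$ in $\Lloc$. Since $\Psi'>0$ on $(\frac12,1]$, we get $\rho_j^\pm\to0$ in $\Lloc(\R\times[\frac12,1])$. The two integrands in \eqref{eq:ab} agree on $[0,\frac12]$. Therefore $a_j^\pm(t+1,1)-b_j^\pm(t,1)\to0$ in $\Lloc$.

Pass to a subsequence and choose $t$ such that this difference and $\ty$ tend to zero at all points of $t+\Z$. We may also assume that $b^\pm_j(t+k,1)\to\beta_j^\pm(k)\ge0$ for all $k$. By \eqref{eq:o2a}, $\beta_j^++\beta_j^-=1$. So $\xi=\beta^+-\beta^-$ takes values in $[-1,1]^m$, and by \eqref{eq:o2c} it satisfies the equation in \eqref{eq:rec}.

Finally, let $j\le p$. Since $b_j^\pm$ is nondecreasing along characteristics, $u_j^\pm\le r(4b_j^\pm-2)_+$ at $z=1$. By \eqref{eq:o2b}, $\beta_j^\pm\le r(4\beta_j^\pm-2)_+$. One of $\beta_j^+(k)$, $\beta_j^-(k)$ is at most $\frac12$, and it must then be zero. So $\xi_j(k)=\pm1$, and $\xi$ solves \eqref{eq:rec}.
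\end{proof}

\subsection{Design of the Observer Gains}
The observers above match outputs by minimization. For the linear injection in \eqref{eq:obs} we build a network whose response has one sign.

A \emph{domino system} is a finite set $\mathcal A$ with relations $\mathcal R_1,\mathcal R_2\subset\mathcal A^2$. A \emph{tiling} is a map $\Z^2\to\mathcal A$ whose horizontally adjacent pairs lie in $\mathcal R_1$ and whose vertically adjacent pairs lie in $\mathcal R_2$. Existence of a tiling is undecidable \cite{berger}.

Let $d_1=1$ and $d_2=\sqrt2$. A time $s$ is a \emph{defect} of $\hat\alpha\colon\R\to\mathcal A$ if $(\hat\alpha(s),\hat\alpha(s+d_i))\notin\mathcal R_i$ for $i=1$ or $i=2$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:tile}
If there is no tiling, there are $\ell,c>0$ such that the defects of any measurable $\hat\alpha$ have measure at least $c$ in every interval of length $\ell$. If there is a tiling, the measure of the defects in any given bounded interval can be made arbitrarily small.
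\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:gain}]
\emph{Step 1: the network.} Let $d_0=0$, and let $\mathcal R_0$ be equality on $\mathcal A$. For $i=0,1,2$ put $z_i=\frac12+\frac i5$ and $I_i=[z_i,z_i+\frac1{10}]$. Let $\Psi$ vanish on $[0,\frac12]$ and equal $d_i$ on $I_i$, with monotone $C^1$ cubic steps in between. Let $h_i=(z-z_i)^2(z_i+\frac1{10}-z)^2$ on $I_i$, and $h_i=0$ elsewhere. Set $\phi_i=2z+\Psi-h_i$, so that $\phi_i'>0$.

For $\alpha\in\mathcal A$ take channels $a_\alpha$ with clock $z+\Psi$ and $b_\alpha$ with clock $z$. Take also channels $p_i$ with clocks $\phi_i$. The source of each of these channels is a gate of its own with argument $\ep_0$.

A last channel $u$ has clock $z$. Let $W=|\mathcal A|^2$. The source of $u$ is the sum of gates with the arguments $Wp_i$, for $i=0,1,2$, and
\[
Q_{i\alpha\beta}=2a_\alpha+2b_\beta-\sum_{\alpha'}(a_{\alpha'}+b_{\alpha'})-p_i,\quad(\alpha,\beta)\in\mathcal R_i .
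\]
The output is $\bar u\,\ep_0(t,1)-u(t,1)$, where $\bar u=\sum_i\int_0^1(W\phi_i+h_i)$. All coefficients lie in $\Q(\sqrt2)$.

\emph{Step 2: the response is nonnegative.} Let $g$ be the response for slopes in $[0,1]$. Then $0\le a_\alpha\le z+\Psi$, $0\le b_\alpha\le z$ and $0\le p_i\le\phi_i$. Put
\begin{align*}
D^a_\alpha&=z+\Psi-a_\alpha+\textstyle\sum_{\alpha'\ne\alpha}a_{\alpha'},\\
D^b_\beta&=z-b_\beta+\textstyle\sum_{\beta'\ne\beta}b_{\beta'} .
\end{align*}
These quantities are nonnegative and nondecreasing along the characteristics of $a$ and $b$, respectively. For $\alpha\ne\alpha'$ we have $D^a_\alpha+D^a_{\alpha'}\ge2z$, and likewise for $D^b$. So for $z\ge\frac12$, at most one $D_\alpha^a$ and at most one $D^b_\beta$ are less than $\frac12$.

We have $Q_{i\alpha\beta}=h_i-D^a_\alpha-D^b_\beta+(\phi_i-p_i)$ and $|\mathcal R_i|\le W$. Hence the gates with index $i$ contribute to the source of $u$ at most
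\begin{equation}\label{eq:reward}
W\phi_i+\sum_{(\alpha,\beta)\in\mathcal R_i}(h_i-D_\alpha^a-D^b_\beta)_+\le W\phi_i+h_i .
\end{equation}
The last inequality holds because $h_i\le\frac12$ and $h_i$ vanishes for $z<\frac12$, so at most one term of the sum is positive. Thus $g\ge0$.

\emph{Step 3: a tiling implies (ii).} For measurable $\hat\alpha$, choose the following attainable slopes:
\begin{itemize}
\item $\ind_{\{\hat\alpha(t-z-\Psi)=\alpha\}}$ for the gate of $a_\alpha$;
\item $\ind_{\{\hat\alpha(t-z)=\beta\}}$ for the gate of $b_\beta$;
\item the product of these two for the gate with argument $Q_{i\alpha\beta}$;
\item $1$ for all other gates.
\end{itemize}
Then $p_i=\phi_i$, and $Q_{i\alpha\beta}=h_i$ wherever its slope is nonzero. Therefore
\[
g(t+1)=\sum_{i=1,2}\ind_{\{(\hat\alpha(t-d_i),\hat\alpha(t))\notin\mathcal R_i\}}\int_0^1h_i .
\]
If a tiling exists, Lemmas~\ref{lem:tile} and~\ref{lem:tanh} show that there is no UIO for $\tanh$. In particular, no gains make \eqref{eq:obs} UGES.

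\emph{Step 4: without a tiling, $g$ is persistently positive.} Return to arbitrary slopes in $[0,1]$. Let $\hat\alpha(s)$ and $\hat\beta(s)$ be the first minimizers of $D^a_\alpha$ and $D^b_\beta$ at the point $(s+\frac12,\frac12)$. Every other index has $D\ge\frac12$ at this point and further along the corresponding characteristic.

Suppose that $(\hat\alpha(s),\hat\beta(s+d_i))\notin\mathcal R_i$. For $z\in I_i$, the point $(s+d_i+z,z)$ lies on the characteristic of $a$ with entry time $s$. It also lies on the characteristic of $b$ and $u$ with entry time $s+d_i$. The sum in \eqref{eq:reward} therefore vanishes there, and
\begin{equation}\label{eq:pos}
g(s+d_i+1)\ge\textstyle\int_0^1h_i=\int_0^1h_0 .
\end{equation}
Now let $s$ be a defect of $\hat\alpha$ in direction $i$. If $\hat\beta(s+d_i)=\hat\alpha(s+d_i)$, we are in the situation just considered. If not, the same argument applies to $\mathcal R_0$ at time $s+d_i$. In both cases \eqref{eq:pos} holds. By Lemma~\ref{lem:tile}, there is $c_1>0$, independent of the slopes, such that
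\begin{equation}\label{eq:pe}
\int_Jg\ge c_1\quad\text{for every interval $J$ of length }\ell+1 .
\end{equation}

\emph{Step 5: without a tiling, (i) holds.} Gr\"onwall's inequality provides a computable rational $\Gamma>0$ with the following property. For all slopes in $[0,1]$, the network output at time $t$ is bounded by $\Gamma$ times the maximum modulus of the input on $[t-\tau,t]$. Take
\[
K_1=E,\qquad L=(\mu,0,\dots,0)^\top,\qquad\mu=1/(4\Gamma\tau).
\]
Let $f\in\mathcal D_1$, and write $e=\theta-\hat\theta$, $\ty=N\ep(\cdot,1)$ and $\mathcal E=|X-\hat X|$. By \eqref{eq:err}, $\dot e=-\mu\ty$, and $\eta-\hat\eta$ decays like $\exp(-t)$. By \eqref{eq:energy} and Gr\"onwall's inequality, $\max_{[0,\tau]}\mathcal E+\int_0^\tau|\ty|\le c\,\mathcal E(0)$. Here and below, $c$ does not depend on the solution.

The increment of \eqref{eq:gate} is $\delta_kq_k(\ep)$, with $\delta_k\in[0,1]$, plus a term bounded by the error in $o_k$. Extend these slopes by zero to $t<0$, and let $g$ be their response. By linearity, for $t\ge\tau$ we have $\ty=ge+\varrho$ with
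\[
|\varrho(t)|\le\Gamma\mu\int_{t-\tau}^t|\ty|+c\exp(-t)\mathcal E(0).
\]
Integration gives $\int_\tau^t|\varrho|\le\frac14\int_\tau^t(g|e|+|\varrho|)+c\,\mathcal E(0)$, that is,
\[
\int_\tau^t|\varrho|\le\frac13\int_\tau^tg|e|+c\,\mathcal E(0).
\]
Since $\frac d{dt}|e|\le-\mu g|e|+\mu|\varrho|$, we obtain
\[
|e(t)|+\frac{2\mu}3\int_\tau^tg|e|\le c\,\mathcal E(0).
\]
Hence $\int_\tau^\infty(g|e|+|\dot e|)\le c\,\mathcal E(0)$.

By \eqref{eq:pe}, $\max_J|e|\le c_1^{-1}\int_Jg|e|+\int_J|\dot e|$. Sum this over consecutive intervals $J$ and use \eqref{eq:sup}. The result is
\[
\sup_{t\ge0}\mathcal E(t)+\int_0^\infty\mathcal E\le c\,\mathcal E(0).
\]
We finish with the usual Datko argument. The same bound holds from any initial time, so $t\,\mathcal E(t)\le c\int_0^t\mathcal E\le c^2\mathcal E(0)$. The error is thus bounded and is halved every $2c^2$ time units, so \eqref{eq:obs} is UGES.

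The plant and the gains are computable from the domino system. Berger's theorem completes the proof.
\end{proof}

\section{Conclusion}
When a mode of the boundary dynamics can be seen only through a semilinear transport system, the existence of an unknown input observer is undecidable. The conservatism of design conditions such as those of \cite{cf} therefore cannot be removed by any terminating procedure. For componentwise nonlinearities and $\mathcal L^2$ noise, it cannot be bounded either.

The negative parts of Theorems~\ref{th:margin} and~\ref{th:gain} exclude observers that tolerate $\mathcal L^2$ noise, while Theorem~\ref{th:sector} needs no assumption on noise. Our plants have many channels, and their speeds vary in space. We do not know whether the problem becomes decidable for constant speeds or for a single scalar nonlinearity.

\appendix[Auxiliary results]
\begin{proof}[Proof of Lemma~\ref{lem:rec}]
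Hooper \cite{hooper} proved that it is undecidable whether a Turing machine $\mathcal M$ is \emph{immortal}. This means that there are a state and an arbitrary infinite tape from which $\mathcal M$ never halts.

Add states and symbols on which $\mathcal M$ halts, until both are indexed by all binary words of one length $l$. This does not affect immortality. Store a configuration in three infinite binary \emph{data stacks}. The first $l$ bits of one stack give the state, and the other two stacks hold the halves of the tape. Every content of these stacks represents a configuration.

\emph{A system of fixed size.} Fix, independently of $\mathcal M$, an interpreter with a finite control, the data stacks, a binary program stack and finitely many binary work stacks. A move reads the top bits, changes the control state, and pushes or pops at most one bit per stack. The interpreter is started with the code of $\mathcal M$, followed by zeros, on the program stack, and with zeros on the work stacks. It stops if the stored configuration is halting. Otherwise it replaces the configuration by its successor and enters a \emph{return} state. Its moves depend only on the first $l$ bits of each data stack. So their number is at most some $n$ that is computable from $\mathcal M$.

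Add a counter, confined to $[0,1]$, which each move increases by $1/n$. Add also a \emph{reset} move, available only in the return state. It sets the counter to zero and restores the program stack, the work stacks and the starting control state. Whatever its initial data, an infinite run must reset within $n+1$ moves, and from then on it simulates $\mathcal M$. Hence an infinite run exists if and only if $\mathcal M$ is immortal.

\emph{Coding by real numbers.} Code the control states by distinct rationals in $[0,1]$. Code a stack $\beta_1\beta_2\dots$ by $\omega=\sum_i2\beta_i3^{-i}$. The test ``the top bit is $\beta$'' becomes $3\omega-2\beta\in[0,1]$. Popping becomes $\omega\mapsto3\omega-2\beta$, pushing becomes $\omega\mapsto(\omega+2\beta)/3$, and the reset assigns rational constants. The one-step relation is then a union of $n_p$ rational polytopes in $[0,1]^d\times[0,1]^d$. The integers $d$ and $n_p$ and the number of defining inequalities do not depend on $\mathcal M$.

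Every infinite run gives an infinite orbit of this relation. For the converse, decode any $\omega\in[0,1]$ as $\beta$ followed by the decoding of $3\omega-2\beta$ if this number lies in $[0,1]$. Decode it as $000\dots$ if neither value of $\beta$ qualifies. Decoding respects successful tests and commutes with pops, pushes and resets. So every infinite orbit decodes to an infinite run.

\emph{Linear equations.} Let $\zeta(k)\in[-1,1]^d$ denote the orbit. Introduce signs $\sigma_1,\dots,\sigma_{n_p}$ with $\sum_j\sigma_j=2-n_p$, so that exactly one of them is $+1$. Let $\varphi\le0$ be an affine inequality defining polytope $j$, including those that confine it to the unit cube. Choose a rational $B>0$ with $|\varphi|\le B$ on $[-1,1]^{2d}$. With a new variable $s\in[-1,1]$, impose
\[
\varphi(\zeta(k),\zeta(k+1))+B(1+s(k))=\tfrac B2(1-\sigma_j(k)).
\]
For $\sigma_j=1$ this can be solved for $s$ exactly when $\varphi\le0$. For $\sigma_j=-1$ it can always be solved. We obtain a system \eqref{eq:rec} of fixed size that is solvable for $k\ge0$ if and only if $\mathcal M$ is immortal. By compactness, the shifts of a solution for $k\ge0$ have a limit point that is a solution on $\Z$.
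\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tile}]
Suppose there is no tiling. By compactness, there is $n$ such that $\{0,\dots,n-1\}^2$ cannot be tiled. Then for every $s$, one of the points $s+i+j\sqrt2$ with $0\le i,j<n$ is a defect. Integrating over $s$ in a unit interval gives the claim with $\ell=3n$ and $c=n^{-2}$.

Now let $\mathfrak t$ be a tiling. We use an explicit Rokhlin tower. Fix $n$. Since $\sqrt2$ is irrational, there are integers $a,b\ge n$ with $a\equiv1$ and $b\equiv0$ modulo $n$, and with
\[
\operatorname{dist}(a\sqrt2,n\Z)<\tfrac1n,\qquad\operatorname{dist}(b\sqrt2-1,n\Z)<\tfrac1n .
\]
Put $\hat\alpha(s)=\mathfrak t(\lfloor as\rfloor\bmod n,\lfloor bs\rfloor\bmod n)$. Suppose that neither residue is $n-1$, and that both $as$ and $bs$ are at distance at least $1/n$ from $\Z$. Then the shifts of $s$ by $1$ and by $\sqrt2$ move the argument of $\mathfrak t$ by $(1,0)$ and by $(0,1)$. So $s$ is not a defect.

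The excluded times form four periodic sets, with periods at most $1$ and total density at most $6/n$. Their measure in an interval of length $\ell$ is at most $6(\ell+1)/n$, which tends to zero as $n\to\infty$.
\end{proof}

\end{document}
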